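\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\sav}{\sigma_{\mathrm{av}}}

\begin{document}

\title{Unconditional Convergence of Serverless Federated Critic Learning: Sharp Limits on Fusion Weights and Event Triggers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the shared-critic recursion of FedCritic-MIMO is guaranteed to converge. The recursion combines stochastic gradient steps, an event trigger relative to the model norm, layer-wise top-$k$ exchange, and data-dependent fusion weights. Its existing guarantee contains a tracking error for which no cumulative bound is given. We remove that term without further assumptions on the losses or the noise, and obtain two sharp design limits. First, with learning rate $\Theta(T^{-1/2})$ and trigger thresholds $\Theta(t^{-a})$, the stationarity error after $T$ rounds is $\cO(T^{-1/2})$ if $a\geq1/2$, while its worst case is $\exp(\Theta(T^{1/2-a}))$ if $a<1/2$. An arbitrarily small threshold floor can cause exponential divergence from a global minimizer. Second, for every sparsity budget, the critical norm of the fusion Laplacian under time-varying weights is $2/M(k,d)$, where $M(k,d)$ is the root of an explicit quadratic. This limit is strictly below $2k/d$ whenever $k$ does not divide the layer dimension $d$. With a constant margin from this limit and small thresholds, the recursion attains the standard rate of uncompressed decentralized stochastic gradient descent with the same weights.
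\end{abstract}

\begin{IEEEkeywords}
Serverless learning, federated critic learning, event-triggered communication, top-$k$ sparsification, time-varying weights, nonconvex optimization.
\end{IEEEkeywords}

\section{Introduction}

Cell-level controllers in an open radio access network interfere with one another but may have no common trainer. They must therefore learn by exchanging information with their neighbors, under a limited signaling budget. Farajzadeh and Erol-Kantarci~\cite{source} proposed FedCritic-MIMO for this setting. Each base station (BS) trains a critic locally, sends a few coordinates when the critic has changed enough relative to its norm, and fuses the received models with weights computed from measured interference.

Their main theorem bounds the time-averaged squared gradient by a constant times
\begin{equation}\label{eq:old}
\frac{\Delta_F}{\eta T}+\eta\sav^2
+\frac{\eta^2(\sigma_g^2+\zeta^2)}{\rho^2}
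+\frac1{\rho^2T}\sum_{t<T}\varepsilon_t^2 .
\end{equation}
Here $\Delta_F$ is the initial suboptimality, $\eta$ the learning rate, $\rho$ the spectral gap, $\sigma_g$ and $\sav$ the noise levels, and $\zeta$ the heterogeneity. The tracking error $\varepsilon_t^2$ is the mean squared distance between the local models and their public copies. It is produced by the algorithm itself. The rate in~\cite[Corollary~1]{source} assumes that its average is $\cO(\log T/T)$, and~\cite[Remark~1]{source} leaves the verification of this assumption open.

Two feedback loops stand in the way. Fusion acts on stale coordinates, and the resulting motion creates new tracking error. In addition, a larger model norm permits longer silence, silence biases the gradients, and the bias can increase the norm. We bound both loops and show that each can make the recursion diverge.

\subsection{Related Work}

\subsubsection{Compressed Decentralized Learning}
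With fixed weights and no trigger, the recursion is CHOCO-SGD~\cite{choco}. Its nonconvex analysis in~\cite{chocodl} assumes bounded gradients and uses a consensus rate of order $\delta\rho_0^2$, where $\delta$ is the compression ratio and $\rho_0$ is the gap of the undamped weights. Zhang, You, and Xie~\cite{cold} improved the consensus rate to order $\delta\rho_0$, and proved stability for a fixed Laplacian of norm below $\delta/(2-\delta)$. MoTEF~\cite{motef} and CED-EF~\cite{ced} add correction variables and need no heterogeneity bound. Yang et al.~\cite{ascent} accelerate compressed gossip by a different, multi-round scheme. Berg Thomsen et al.~\cite{tight} give tight analyses of error feedback over the class of contractive compressors.

\subsubsection{Event-Triggered Learning}
SPARQ-SGD~\cite{sparq} is the closest earlier method with an unconditional guarantee. It combines triggering and compression under fixed weights, bounded gradient second moments, and an absolute threshold tied to the learning rate. Zhai et al.~\cite{zhai} study event-triggered gossip with fixed weights. An absolute threshold does not create the second feedback loop described above.

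\subsubsection{Networked Control}
Top-$k$ selection is a form of the try-once-discard protocol~\cite{walsh}. Ne\v{s}i\'c and Teel~\cite{nesic} analyze such protocols by Lyapunov functions, including a schedule-weighted one for round robin. We use this viewpoint and the storage functions of Willems~\cite{willems}. Our trigger counterexample borrows the idea of a flashing ratchet~\cite{reimann}, in which switching between periodic potentials produces a drift.

\subsubsection{Positioning of This Work}
We analyze the recursion of~\cite{source} without changing it. The analyses in~\cite{choco,chocodl,cold,sparq} use top-$k$ only through its one-step contraction. We use the ordering of the coordinates, which gives the exact stability limit under time-varying weights. Our sharpness statements concern this recursion, and are not lower bounds for all algorithms.

\subsection{Contributions}
\begin{itemize}
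\item We prove finite-time stationarity, consensus, and tracking bounds involving only problem constants and design parameters (Theorem~\ref{thm:main}). The unknown term in \eqref{eq:old} disappears. At a constant stability margin, $\sigma_g^2/\rho^2$ also improves to $\sigma_g^2/\rho$, even if the weights depend on the current gradients.
\item We show that our condition on the weights is sharp for every layer size and sparsity budget (Theorem~\ref{thm:weights}). For small $\delta$, the admissible range is about four times that of~\cite{cold}.
\item We show that the relative trigger amplifies the error exponentially in $L\eta\sum_t\tau_t$, where $L$ is the smoothness constant and $\tau_t$ are the thresholds (Theorems~\ref{thm:main} and~\ref{thm:trigger}). This identifies $t^{-1/2}$ as the critical polynomial schedule.
\end{itemize}

\section{System Model}

\subsection{Network Setting}
There are $N\geq2$ BSs. As in the analysis of~\cite{source}, the policies, personalized heads, and regression targets are frozen. BS $n$ thus has a fixed loss $F_n:\R^{d_c}\to\R$, and $F=N^{-1}\sum_nF_n$. It holds a private model $\psi_n^t$ and a public copy $\widehat\psi_n^t$, both initialized at a common deterministic point $\psi^0$.

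The coordinates are divided into layers of sizes $d_\ell$. Let $\mathcal C_k$ keep $k$ entries of largest magnitude, with arbitrary tie breaking. The compressor $\mathcal C_n^t$ applies $\mathcal C_{k_{n,\ell}^t}$ to layer $\ell$, where $k_\ell\leq k_{n,\ell}^t\leq d_\ell$ for given minimum budgets $k_\ell\geq1$. Unmarked norms are Euclidean or Frobenius norms.

\subsection{Trigger, Exchange, and Fusion}
Given stochastic gradients $g_n^t$, round $t$ computes
\begin{align}
\widetilde\psi_n^{t+1}&=\psi_n^t-\eta g_n^t,\qquad
\mathbf d_n^t=\widetilde\psi_n^{t+1}-\widehat\psi_n^t,\label{eq:local}\\
\xi_n^t&=\mathbf1\big\{\upsilon_n^t\|\mathbf d_n^t\|\geq\tau_t(\|\widehat\psi_n^t\|+\etr)\big\},\label{eq:trigger}\\
\widehat\psi_n^{t+1}&=\widehat\psi_n^t+\xi_n^t\,\mathcal C_n^t(\mathbf d_n^t),\\
\psi_n^{t+1}&=\widetilde\psi_n^{t+1}+\sum_bw_{nb}^t\big(\widehat\psi_b^{t+1}-\widehat\psi_n^{t+1}\big).\label{eq:fusion}
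\end{align}
Here $\etr>0$, the thresholds $\tau_t\geq0$ are deterministic, and $\upsilon_n^t\geq1$ is the queue and interference multiplier of~\cite{source}. The weights, budgets, and multipliers may depend on the past and on the data of round $t$.

Let $\Pi=I-N^{-1}\mathbf1\mathbf1^T$. The matrices $W^t=[w_{nb}^t]$ are symmetric and doubly stochastic, and
\begin{equation}\label{eq:mix}
\|W^t-N^{-1}\mathbf1\mathbf1^T\|_2\leq1-\rho,\qquad \|I-W^t\|_2\leq\Lambda
\end{equation}
for constants $\rho\in(0,1]$ and $\Lambda$. Hence $\rho\Pi\preceq I-W^t\preceq\Lambda\Pi$ and $\rho\leq\Lambda$. The weights of~\cite{source} are obtained from positive symmetric edge scores by
\begin{equation}\label{eq:rule}
w_{nb}^t=\frac{(1-\omega_{\mathrm{self}})\,s_{nb}^t}{\max\{\sum_js_{nj}^t,\sum_js_{bj}^t\}},\qquad b\neq n.
\end{equation}
For them, Gershgorin's theorem allows $\Lambda=2(1-\omega_{\mathrm{self}})$.

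We write $\Psi^t,\widetilde\Psi^t,\widehat\Psi^t$ for the matrices whose columns are the local vectors, and set
\[
\bar\psi^t=\tfrac1N\Psi^t\mathbf1,\qquad
\mathcal E^t=\tfrac1N\|\Psi^t\Pi\|^2,\qquad
\varepsilon_t^2=\tfrac1N\E\|\widetilde\Psi^{t+1}-\widehat\Psi^{t+1}\|^2 .
\]

\section{Reformulation as a Dissipative Feedback Loop}

\subsection{Rationale}
Consider the disagreement energy minus the tracking energy. Fusion decreases this difference by at least $2/\Lambda$ times the energy of the fusion increment. Transmission increases it by exactly the energy of the message. Stability is therefore governed by how much the sparse exchange can amplify increments into messages.

\subsection{Gain of the Sparse Exchange}
For $1\leq k\leq d$, write $d=mk+r$ with integers $m\geq0$ and $1\leq r\leq k$. Define
\begin{equation}\label{eq:M}
M(k,d)=\frac{m+1+\sqrt{(m-1)^2+4mr/k}}2,
\quad\text{the larger root of}\quad (M-m)(M-1)=\frac{mr}k .
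\end{equation}
Then $M(d,d)=1$. For $m\geq1$, evaluating the quadratic at $m+r/k$ and $m+1$ gives
\begin{equation}\label{eq:Mrange}
d/k\leq M(k,d)\leq\lceil d/k\rceil ,
\end{equation}
with both inequalities strict unless $k$ divides $d$. For example, $M(d-1,d)=1+(d-1)^{-1/2}$, whereas $d/k=1+(d-1)^{-1}$.

\begin{lemm}[Rank-weighted storage]\label{lem:rank}
Let $s>0$ and $\bar M=M(k,d)+s$. There is a function $P:\R^d\to\R$, the minimum of finitely many diagonal quadratic forms with coefficients in $[1,\bar M/s]$, such that for all $x,u\in\R^d$ and $k\leq k'\leq d$,
\begin{align}
P(x-\mathcal C_{k'}(x)+u)&\leq P(x)-\|\mathcal C_{k'}(x)\|^2+\bar M\|u\|^2,\label{eq:fire}\\
P(x+u)&\leq P(x)+\bar Ms^{-2}\|x\|^2+\bar M\|u\|^2.\label{eq:silent}
\end{align}
\end{lemm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:rank}.
\end{IEEEproof}

\subsection{Integrated Energy Recursion}
Put
\begin{equation}\label{eq:constants}
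M=\max_\ell M(k_\ell,d_\ell),\qquad
\kappa=1-\frac{M\Lambda}2,\qquad
p=\frac{\kappa^2\rho}{20}.
\end{equation}
We call $\kappa$ the stability margin.

\begin{lemm}[Pathwise contraction]\label{lem:energy}
Suppose $M\Lambda<2$. There is a function $V(X,D)$, the minimum of finitely many quadratic forms $Q$ satisfying
\begin{equation}\label{eq:Q}
\|X\Pi\|^2+\tfrac\kappa4\|D\|^2\leq Q(X,D)\leq\|X\Pi\|^2+\big(\tfrac2\kappa-\tfrac32\big)\|D\|^2,
\end{equation}
such that on every sample path
\begin{equation}\label{eq:contract}
V(\Psi^{t+1},\Psi^{t+1}-\widehat\Psi^{t+1})
\leq(1-p)V(\widetilde\Psi^{t+1},\widetilde\Psi^{t+1}-\widehat\Psi^t)+\frac{2\Lambda}{\kappa^2}\Gamma^t,
\qquad \Gamma^t=\sum_{n:\,\xi_n^t=0}\|\mathbf d_n^t\|^2 .
\end{equation}
\end{lemm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:energy}.
\end{IEEEproof}

The function $V$ does not depend on $W^t$. Since it is a minimum, we may also choose its quadratic form before the gradient noise is drawn. These two properties let us use the zero mean of the noise even when the weights depend on it.

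\section{Unconditional Convergence of the Shared Critic Recursion}

The following are the assumptions of~\cite{source}. Its requirement of a sufficiently small learning rate is made explicit in the theorem.

\noindent\textbf{Assumption 1.}
\begin{enumerate}[label=(A\arabic*)]
\item The weights are symmetric and doubly stochastic, and \eqref{eq:mix} holds.
\item Every $F_n$ is bounded below and has an $L$-Lipschitz gradient. Set $\Delta_F=F(\psi^0)-\inf F$.
\item Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the errors $z_n^t=g_n^t-\nabla F_n(\psi_n^t)$ have mean zero, and
\[
\E\Big[\tfrac1N\sum_n\|z_n^t\|^2\,\Big|\,\mathcal F_t\Big]\leq\sigma_g^2,\qquad
\E\Big[\big\|\tfrac1N\sum_nz_n^t\big\|^2\,\Big|\,\mathcal F_t\Big]\leq\sav^2 .
\]
\item For all $\psi$, $N^{-1}\sum_n\|\nabla F_n(\psi)-\nabla F(\psi)\|^2\leq\zeta^2$.
\end{enumerate}

\begin{thm}\label{thm:main}
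Let Assumption~1 hold with $M\Lambda<2$, and put $K=\Lambda/(\kappa^2p)$. Suppose that the thresholds are nonincreasing and
\begin{equation}\label{eq:small}
0<\eta\leq\frac{\sqrt\kappa\,p}{8L},\qquad \tau_0^2\leq\frac{\kappa}{240K}.
\end{equation}
For $T\geq1$, define $R^2=(\|\psi^0\|+\etr)^2+2\eta^2T\sav^2$ and
\[
A=\frac{2\Delta_F}{\eta T}+L\eta\sav^2,\qquad
B=\frac{4\eta^2\sigma_g^2}{\kappa p}+\frac{16\eta^2\zeta^2}{\kappa p^2}+\frac{12KR^2}T\sum_{t<T}\tau_t^2,\qquad
\Xi=30\sqrt K\,L\eta\sum_{t<T}\tau_t .
\]
Then the recursion \eqref{eq:local}--\eqref{eq:fusion} satisfies
\begin{equation}\label{eq:stationarity}
\frac1T\sum_{t<T}\E\|\nabla F(\bar\psi^t)\|^2\leq\mathcal S\triangleq e^{\Xi}\,(2A+4L^2B).
\end{equation}
Moreover,
\begin{equation}\label{eq:consensus}
\max\Big\{\frac1T\sum_{t<T}\E\,\mathcal E^t,\ \frac{\kappa}{5T}\sum_{t<T}\varepsilon_t^2\Big\}
\leq2B+\Big(\frac{32\eta^2}{\kappa p^2}+\frac{\Xi^2}{36L^2}\Big)\mathcal S .
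\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

No bound on the gradients or the iterates is assumed, and $F$ need not have a minimizer.

\begin{cor}\label{cor:rate}
Let Assumption~1 hold with $M\Lambda<2$, and let the thresholds be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item Take $\eta=c_\eta/\sqrt T$ and $\tau_t=\tau_0(t+1)^{-a}$. If $a\geq1/2$, the left side of \eqref{eq:stationarity} is $\cO(T^{-1/2})$. If $a\geq3/4$, the average consensus and tracking errors are $\cO(1/T)$. In the latter case the tracking hypothesis of~\cite[Corollary~1]{source} holds.
\item Suppose $\kappa\geq1/2$ and $\Delta_F>0$, and put $\Sigma=\sigma_g/\sqrt\rho+\zeta/\rho$. For each $T$ there is a learning rate such that, whenever $\Xi\leq1$ and $KL^2R^2\sum_{t<T}\tau_t^2\leq TA$,
\begin{equation}\label{eq:tuned}
\frac1T\sum_{t<T}\E\|\nabla F(\bar\psi^t)\|^2
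\leq C\bigg[\sqrt{\frac{L\Delta_F\sav^2}{T}}+\Big(\frac{L\Delta_F\Sigma}{T}\Big)^{2/3}+\frac{L\Delta_F}{\rho T}\bigg],
\end{equation}
where $C$ is an absolute constant.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:cor}.
\end{IEEEproof}

\begin{rema}
For independent noise one may take $\sav^2=\sigma_g^2/N$. Then \eqref{eq:tuned} is the rate obtained in~\cite{unified} for uncompressed decentralized SGD with gap $\rho$.

To compare with compressed methods, fix weights $W$ with gap $\rho_0$, let $\delta=\min_\ell k_\ell/d_\ell$, and use $W^t=I-(I-W)/(2M)$. We may take $\Lambda=1/M$, $\kappa=1/2$, and $\rho=\rho_0/(2M)\geq\delta\rho_0/4$. Table~\ref{tab:rates} lists the resulting terms. The noise term and the $1/T$ term improve on those of CED-EF and MoTEF. Those methods, however, cover all contractive compressors and do not need (A4), so their bounds can be better when $\zeta$ is large.
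\end{rema}

\begin{table}[t]
\centering
\caption{Dependence of the nonconvex rates on the network and the compression ratio.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & $\Sigma$ in the term $(\Sigma/T)^{2/3}$ & Coefficient of $1/T$ & Gradient assumption\\
\midrule
CHOCO-SGD~\cite{chocodl} & $G/(\delta\rho_0^2)$ & & second moment at most $G^2$\\
MoTEF~\cite{motef} & $\sigma_g/(\delta\rho_0^{5/2})$ & $1/(\delta\rho_0^3)$ & bounded variance\\
CED-EF~\cite{ced} & $\sigma_g/(\delta\rho_0)$ & $1/(\delta\rho_0^2)$ & bounded variance\\
Corollary~\ref{cor:rate} & $\sigma_g/\sqrt{\delta\rho_0}+\zeta/(\delta\rho_0)$ & $1/(\delta\rho_0)$ & bounded variance and (A4)\\
\bottomrule
\end{tabular}
\end{table}

\section{Worst-Case Results}

\subsection{Fusion Weights}
The constant $2/M$ in Theorem~\ref{thm:main} cannot be increased for any nontrivial choice of budgets.

\begin{thm}\label{thm:weights}
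Fix layer sizes and budgets $k_{n,\ell}^t=k_\ell$ with $M>1$, and let $2/M<\Lambda<2$. There exist $N$, a deterministic periodic sequence $W^t$ satisfying (A1) for some $\rho>0$, and constants $c,\sigma>0$ and $\theta>1$ with the following property.

For every $0<\eta\leq e^{-2}$ and all thresholds $\tau_t\leq c\min\{1,\eta/\etr\}$, some instance of Assumption~1 with $\psi^0=0$, $L=1$, $\Delta_F\leq1$, $\zeta=0$, and $\sigma_g=\sav=\sigma$ satisfies, for all $t>d_c$,
\[
\min\{\E\,\mathcal E^t,\varepsilon_t^2\}\geq c\,\eta^2\theta^{2t},\qquad
\E\|\nabla F(\bar\psi^t)\|^2\geq\frac{c}{\ln(1/\eta)} .
\]
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:weights}.
\end{IEEEproof}

Above the limit, therefore, a polynomially small learning rate gives no polynomial stationarity rate, even if every BS transmits in every round.

\subsection{Trigger Thresholds}
The exponential factor in \eqref{eq:stationarity} is also necessary. It appears with two BSs, identical losses, and no compression.

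\begin{thm}\label{thm:trigger}
There is an absolute constant $c>0$ with the following property. Let $L,\sigma_g>0$, $0<\eta\leq1/L$, and $0<\tau\leq1/100$. Suppose $\tau\leq\tau_t\leq5\tau/4$ for $t_0\leq t<T$, where $T=\infty$ is allowed. Take $N=d_c=2$, $M=1$, and $\upsilon_n^t=1$.

Then some instance of Assumption~1 with deterministic weights, $\rho=4/5$, $\Lambda=6/5$, $\psi^0=0$, and $\Delta_F=\zeta=\sav=0$ satisfies, for $t_0+2\leq t<T$,
\begin{equation}\label{eq:ratchet}
\E\|\nabla F(\bar\psi^t)\|^2\geq cL^2\min\{\tau^2\etr^2,\eta^2\sigma_g^2\}\,\big(e^{cL\eta\tau(t-t_0)}-1\big)^2 .
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:trigger}.
\end{IEEEproof}

\begin{cor}\label{cor:transition}
Take $\eta=c_\eta/\sqrt T$ and $\tau_t=\tau_0(t+1)^{-a}$ with $0\leq a<1/2$ and a sufficiently small $\tau_0>0$. Under Assumption~1 and $M\Lambda<2$, the left side of \eqref{eq:stationarity} is at most $\exp(\cO(T^{1/2-a}))$. It is $\exp(\Omega(T^{1/2-a}))$ on a sequence of such instances whose problem constants do not depend on $T$.
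\end{cor}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Admissible Operating Region}
For the rule \eqref{eq:rule}, the weight condition holds whenever
\[
\omega_{\mathrm{self}}>1-1/M .
\]
This bound cannot be lowered uniformly over graphs and positive scores. Indeed, the matrices in Appendix~\ref{app:weights} have positive off-diagonal entries and a common diagonal entry of at least $1-\Lambda/2$. They arise from \eqref{eq:rule} on the complete graph with $s_{nb}^t\propto w_{nb}^t$. For a minimum per-layer ratio of $0.1$, any $\omega_{\mathrm{self}}\in(0.9,1)$ is admissible.

\begin{rema}
The experiments in~\cite{source} use $\omega_{\mathrm{self}}=0.55$, which is outside this region, and a threshold floor of $0.001$, which is in the range of Theorem~\ref{thm:trigger}. Our examples are worst cases under Assumption~1. They do not imply that those experiments diverge.
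\end{rema}

\begin{rema}
Theorem~\ref{thm:weights} uses time-varying weights on a large network. A particular graph or a fixed matrix may tolerate more, and we do not decide the boundary case $M\Lambda=2$. We also do not claim that the dependence on $\kappa$, or the bound on $\tau_0$ in \eqref{eq:small}, is optimal.
\end{rema}

\section{Conclusion}
This paper replaced the conditional guarantee for the FedCritic-MIMO critic recursion by bounds stated in terms of its design parameters. The critical Laplacian norm is $2/M$ for every sparsity budget, and the critical polynomial trigger schedule is $t^{-1/2}$. Beyond either limit the recursion can diverge. Like the original theorem, these results concern frozen policies, heads, and targets. Their extension to the full actor--critic process remains open.

\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Write $M=M(k,d)$, and let $x_{(1)}\geq\dots\geq x_{(d)}$ be the sorted magnitudes of the entries of $x$. Define
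\[
n_i=\begin{cases}M,&i\leq r,\\ \lceil(d-i+1)/k\rceil,&i>r,\end{cases}\qquad
w_i=\frac{\bar M}{n_i+s},\qquad w_i'=\frac{\bar M}{n_i-1+s},\qquad
P(x)=\sum_iw_ix_{(i)}^2 .
\]
The $n_i$ are nonincreasing and lie in $[1,M]$. Hence the $w_i$ are nondecreasing and lie in $[1,\bar M/s]$. By the rearrangement inequality, $P(x)$ is the minimum of $\sum_iw_ix_{\pi(i)}^2$ over all permutations $\pi$.

Cauchy--Schwarz gives $w_i(a+b)^2\leq w_i'a^2+\bar Mb^2$. Using the permutation that sorts $z$, we obtain
\begin{equation}\label{eq:age}
P(z+u)\leq\sum_iw_i'z_{(i)}^2+\bar M\|u\|^2 .
\end{equation}
Since $w_i'-w_i\leq\bar M/s^2$, this proves \eqref{eq:silent}.

For \eqref{eq:fire}, take $z=x-\mathcal C_{k'}(x)$. Then $\|\mathcal C_{k'}(x)\|^2=\|x\|^2-\|z\|^2$. Also, $z_{(i)}\leq x_{(i+k)}$ for $i\leq d-k$, and the remaining $z_{(i)}$ vanish. By \eqref{eq:age} and $w_i'\geq1$, it suffices to prove
\begin{equation}\label{eq:ranks}
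\sum_{i\leq d-k}(w_i'-1)x_{(i+k)}^2\leq\sum_{i\leq d}(w_i-1)x_{(i)}^2 .
\end{equation}
This is immediate for $k=d$, so let $m\geq1$ and put $c=(M-m)/(m+s)$. The definitions give
\begin{itemize}
\item $w_i=1$ and $w_i'-1=1/(\bar M-1)$ for $i\leq r$;
\item $w_i-1=c$ for $r<i\leq k+r$;
\item $w_i'=w_{i+k}$ for $r<i\leq d-k$.
\end{itemize}
After cancellation, \eqref{eq:ranks} becomes
\begin{equation}\label{eq:ranks2}
\Big(\frac1{\bar M-1}-c\Big)\sum_{i\leq r}x_{(i+k)}^2\leq c\sum_{r<i\leq k}x_{(i)}^2 .
\end{equation}
By \eqref{eq:M} and \eqref{eq:Mrange}, $(M-m)(M-1+s)\geq(r/k)(m+s)$. Thus $1/(\bar M-1)-c\leq c(k-r)/r$. The left side of \eqref{eq:ranks2} is therefore at most $c(k-r)x_{(k)}^2$, which is at most the right side. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
Set $\bar M=(2-\kappa)/\Lambda=M+\kappa/\Lambda$. Apply Lemma~\ref{lem:rank} to layer $\ell$ with $s=\bar M-M(k_\ell,d_\ell)\geq\kappa/\Lambda$. Let $\mathcal P(D)$ be the sum of the resulting functions over all layers and columns of $D$, and define
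\[
V(X,D)=\|X\Pi\|^2-\|D\|^2+\beta\mathcal P(D),\qquad\beta=1+\kappa/4 .
\]
The coefficients of $\mathcal P$ lie in $[1,(2-\kappa)/\kappa]$, and $\beta(2-\kappa)\leq2-\kappa/2$. This proves \eqref{eq:Q}.

Fix a round and write
\[
X=\widetilde\Psi^{t+1},\quad D=X-\widehat\Psi^t,\quad Y=\widehat\Psi^{t+1},\quad E=X-Y,\quad\Delta=D-E,\quad U=-Y(I-W^t).
\]
Then $\Psi^{t+1}=X+U$ and $\Psi^{t+1}-\widehat\Psi^{t+1}=E+U$. Put $J=-\langle Y,U\rangle$. By \eqref{eq:mix}, $J\geq\rho\|Y\Pi\|^2$ and $\|U\|^2\leq\Lambda J$. Since $U\Pi=U$, and since $E$ and $\Delta$ have disjoint supports,
\[
\|(X+U)\Pi\|^2-\|E+U\|^2=\|X\Pi\|^2-\|D\|^2+\|\Delta\|^2-2J .
\]
Use \eqref{eq:fire} for the transmitting BSs and \eqref{eq:silent} for the silent ones to get
\[
\mathcal P(E+U)\leq\mathcal P(D)-\|\Delta\|^2+(2-\kappa)J+\frac{(2-\kappa)\Lambda}{\kappa^2}\Gamma^t .
\]
Adding $\beta$ times this inequality to the preceding identity yields
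\[
V(X+U,E+U)-V(X,D)\leq-\frac\kappa2J-\frac\kappa4\|\Delta\|^2+\frac{(2-\kappa/2)\Lambda}{\kappa^2}\Gamma^t .
\]
In layer $\ell$, a transmitting BS sends at least a fraction $k_\ell/d_\ell\geq1/M\geq\Lambda/2$ of the energy. So $\|\Delta\|^2\geq\frac\Lambda2(\|D\|^2-\Gamma^t)$. As $\kappa/8\leq1/(2\kappa)$, we obtain
\[
V(X+U,E+U)-V(X,D)\leq-\frac{\kappa\rho}2\|Y\Pi\|^2-\frac{\kappa\Lambda}8\|D\|^2+\frac{2\Lambda}{\kappa^2}\Gamma^t .
\]
Finally, $X=Y+E$, $\|E\|\leq\|D\|$, and \eqref{eq:Q} give $V(X,D)\leq2\|Y\Pi\|^2+\frac5{2\kappa}\|D\|^2$. Because $\rho\leq\Lambda$, the two negative terms above sum to at most $-pV(X,D)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The gradients grow at most linearly, so all iterates have finite second moments by induction. Let $H^t$ have columns $\nabla F_n(\psi_n^t)$, and let $\bar h^t=N^{-1}H^t\mathbf1$. Define
\begin{gather*}
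v_t=\tfrac1N\E V(\Psi^t,\Psi^t-\widehat\Psi^t),\qquad
\widetilde v_t=\tfrac1N\E V(\widetilde\Psi^{t+1},\widetilde\Psi^{t+1}-\widehat\Psi^t),\\
\gamma_t=\E\|\nabla F(\bar\psi^t)\|^2,\qquad
h_t=(\E\|\bar h^t\|^2)^{1/2},\qquad b_t=\sum_{s<t}h_s .
\end{gather*}
Note that $v_0=0$ and $\E\,\mathcal E^t\leq v_t$.

\emph{Step 1: the gradient step.}
Choose an $\mathcal F_t$-measurable form $Q$ that attains $V$ at $(\Psi^t,\Psi^t-\widehat\Psi^t)$. The gradient step subtracts the same matrix from both arguments. By \eqref{eq:Q}, $Q$ is positive semidefinite and $Q(Z,Z)\leq\frac2\kappa\|Z\|^2$. Bound $V$ by $Q$ after the step. The cross term with the noise has mean zero, so Young's inequality gives
\[
\widetilde v_t\leq\Big(1+\frac p2\Big)v_t+\Big(1+\frac2p\Big)\frac{2\eta^2}{\kappa N}\E\|H^t\|^2+\frac{2\eta^2\sigma_g^2}\kappa .
\]
By (A2) and (A4), $N^{-1}\E\|H^t\|^2\leq2(L^2v_t+\zeta^2+\gamma_t)$. Hence
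\begin{equation}\label{eq:gradstep}
(1-p)\widetilde v_t\leq\Big(1-\frac p2\Big)v_t+\frac{8\eta^2}{\kappa p}(L^2v_t+\zeta^2+\gamma_t)+\frac{2\eta^2\sigma_g^2}\kappa .
\end{equation}

\emph{Step 2: silent BSs.}
Fusion preserves the average, so $\bar\psi^{t+1}=\bar\psi^t-\eta N^{-1}\sum_ng_n^t$. Minkowski's inequality and the orthogonality of martingale differences give
\[
\E\|\bar\psi^t-\psi^0\|^2\leq2\eta^2b_t^2+2\eta^2t\sav^2 .
\]
Also $\widehat\Psi^t-\bar\psi^t\mathbf1^T=\Psi^t\Pi-(\Psi^t-\widehat\Psi^t)$. By Cauchy--Schwarz and \eqref{eq:Q}, the expected squared norm of this matrix is at most $(1+4/\kappa)Nv_t\leq5Nv_t/\kappa$. By \eqref{eq:trigger}, a silent BS satisfies
\[
\|\mathbf d_n^t\|\leq\tau_t\big(\|\psi^0\|+\etr+\|\bar\psi^t-\psi^0\|+\|\widehat\psi_n^t-\bar\psi^t\|\big).
\]
Therefore, for $t<T$,
\begin{equation}\label{eq:Gamma}
N^{-1}\E\Gamma^t\leq3\tau_t^2\big(R^2+2\eta^2b_t^2+5v_t/\kappa\big).
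\end{equation}

\emph{Step 3: summation.}
Define $f_t\geq0$ by
\[
f_t=\frac{16\eta^2}{\kappa p^2}(L^2v_t+\zeta^2+\gamma_t)+\frac{4\eta^2\sigma_g^2}{\kappa p}
+12K\tau_t^2\Big(R^2+2\eta^2b_t^2+\frac{5v_t}\kappa\Big).
\]
Equations \eqref{eq:contract}, \eqref{eq:gradstep}, and \eqref{eq:Gamma} show that
\begin{equation}\label{eq:vrec}
\max\{v_{t+1},(1-p)\widetilde v_t\}\leq(1-p/2)v_t+(p/2)f_t .
\end{equation}
For $j\leq T$, put $\mathcal R_j=\sum_{t<j}f_t$. Summing \eqref{eq:vrec} gives $\sum_{t<j}v_t\leq\mathcal R_j$, and then $(1-p)\sum_{t<j}\widetilde v_t\leq\mathcal R_j$.

Let $\nu_t=10\sqrt K L\eta\tau_t$. This sequence is nonincreasing, and $\nu_t\leq1$ by \eqref{eq:small}. Again by \eqref{eq:small}, the coefficient of $v_t$ in $f_t$ is at most $\frac14+\frac14$. Absorbing these terms yields
\begin{equation}\label{eq:Rj}
L^2\mathcal R_j\leq2L^2TB+\frac{32L^2\eta^2}{\kappa p^2}\sum_{t<j}\gamma_t+\frac12\sum_{t<j}\nu_t^2b_t^2 .
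\end{equation}

\emph{Step 4: descent.}
Smoothness and (A3) give
\[
\E F(\bar\psi^{t+1})\leq\E F(\bar\psi^t)-\eta\E\langle\nabla F(\bar\psi^t),\bar h^t\rangle+\frac{L\eta^2}2(h_t^2+\sav^2).
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the bound $\|\bar h^t-\nabla F(\bar\psi^t)\|^2\leq L^2\mathcal E^t$, and $L\eta\leq1/2$. Summing gives
\[
\sum_{t<j}\big(\gamma_t+\tfrac12h_t^2\big)\leq TA+L^2\mathcal R_j .
\]
The coefficient of $\sum_t\gamma_t$ in \eqref{eq:Rj} is at most $1/2$. Thus, for all $j\leq T$,
\begin{equation}\label{eq:Z}
\sum_{t<j}(\gamma_t+h_t^2)\leq Z_j\triangleq T(2A+4L^2B)+\sum_{t<j}\nu_t^2b_t^2 .
\end{equation}

\emph{Step 5: closing the trigger loop.}
Since $\nu_{t+1}\leq\nu_t\leq1$ and $b_{t+1}=b_t+h_t$,
\[
\nu_{t+1}b_{t+1}^2-\nu_tb_t^2\leq2\nu_tb_th_t+\nu_th_t^2\leq\nu_t^2b_t^2+2h_t^2 .
\]
Summing and using \eqref{eq:Z} gives $\nu_jb_j^2\leq3Z_j$. Hence $Z_{j+1}\leq(1+3\nu_j)Z_j$, and so $Z_T\leq e^\Xi Z_0=T\mathcal S$. This proves \eqref{eq:stationarity}.

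Finally, $b_t^2\leq tZ_T$ by Cauchy--Schwarz, and $t\nu_t\leq\sum_{s<t}\nu_s$. Therefore
\[
\sum_{t<T}\nu_t^2b_t^2\leq\frac{Z_T}2\Big(\sum_{t<T}\nu_t\Big)^2=\frac{\Xi^2Z_T}{18}.
\]
By \eqref{eq:Rj}, $\mathcal R_T/T$ is at most the right side of \eqref{eq:consensus}. Both claims in \eqref{eq:consensus} follow, because $\E\,\mathcal E^t\leq v_t$, $\varepsilon_t^2\leq4\widetilde v_t/\kappa$, and $4/(1-p)\leq5$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}
Work in a layer with $M(k,d)=M$, and write $d=mk+r$ as in \eqref{eq:M}. Here $m\geq1$. All other layers stay at zero along the trajectory that we construct.

\emph{Step 1: a critical configuration.}
Index the coordinates by pairs $(l,j)$ with $1\leq l\leq k$ and $1\leq j\leq n_l$, where $n_l=m+1$ for $l\leq r$ and $n_l=m$ for $l>r$. Put
\[
z_l=\frac M2+\frac{M-m}r\Big(\frac{k+1}2-l\Big),\qquad
l'=\begin{cases}r+1-l,&l\leq r,\\k+r+1-l,&l>r.\end{cases}
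\]
The sequence $z_l$ is decreasing, $z_1>0$, and $n_{l'}=n_l$. Direct calculation with \eqref{eq:M} gives
\begin{equation}\label{eq:pairs}
z_l+z_{k+1-l}=M,\qquad z_r+z_k>m,\qquad
z_l+z_{l'}=\begin{cases}mM/(M-1),&l\leq r,\\m,&l>r.\end{cases}
\end{equation}
Define $y^*_{l,j}=z_l$. Let $u^*_{l,j}=1$ for $j\leq m$, and let $u^*_{l,m+1}=m/(M-1)$. Let $\pi$ be the involution with $\pi(l,j)=(k+1-l,j)$ for $j\leq m$ and $\pi(l,m+1)=(l',m+1)$. By \eqref{eq:pairs}, every coordinate $i$ satisfies
\begin{equation}\label{eq:critical}
y_i^*+y_{\pi(i)}^*=Mu_i^*>0 .
\end{equation}

\emph{Step 2: a growing configuration.}
For small $\epsilon>0$, put $\theta=1+\epsilon^2$ and $y_{l,j}=\theta^{n_l-j}z_l$. Define $D,e\in\R^d$ and a signed permutation matrix $S$ by
\begin{align*}
D_{l,j}&=(1-\epsilon)j, & e_{l,j+1}&=D_{l,j}/\theta, & (Sx)_{l,j}&=x_{l,j+1}\qquad(j<n_l),\\
D_{l,n_l}&=z_l+\theta^{n_l}z_{l'}, & e_{l,1}&=0, & (Sx)_{l,n_l}&=-x_{l',1}.
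\end{align*}
The $k$ entries $D_{l,n_l}$ are at least $m-\cO(\epsilon^2)$. All other entries lie in $(0,(1-\epsilon)m]$. For small $\epsilon$, top-$k$ therefore selects exactly the coordinates $(l,n_l)$. Substitution now gives
\begin{equation}\label{eq:selfsimilar}
y-\mathcal C_k(D)=\theta Sy,\qquad D-\mathcal C_k(D)=\theta Se .
\end{equation}
Set $u=D-e$. By \eqref{eq:pairs}, $u=u^*+\cO(\epsilon)$ and $y=y^*+\cO(\epsilon^2)$. Moreover, $e_{1,2}\neq0$ and $(y-D)_{r,m+1}=-\theta^{m+1}z_1\neq0$.

\emph{Step 3: expressing $u$ through projections.}
Let $\mathbf b_i$ be the unit vectors, and let $i_0=(1,m+1)$. Consider the sets
\[
\mathcal A=\{\mathbf b_i+\mathbf b_{\pi(i)}\}_i,\qquad
\mathcal A'=\{\mathbf b_i+\mathbf b_{i_0},\ \mathbf b_i+\mathbf b_{\pi(i_0)}\}_i .
\]
Write $\Pi_\alpha=\alpha\alpha^T/\|\alpha\|^2$. Distinct vectors in $\mathcal A$ are orthogonal, and \eqref{eq:critical} says that $u^*=\frac2M\sum_{\alpha\in\mathcal A}\Pi_\alpha y^*$. We have $\langle\alpha,y^*\rangle>0$ on $\mathcal A$ by \eqref{eq:critical}, and $\langle\alpha,y^*\rangle\geq z_r+z_k>0$ on $\mathcal A'$. The identities
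\[
2\mathbf b_i=(\mathbf b_i+\mathbf b_{i_0})+(\mathbf b_i+\mathbf b_{\pi(i_0)})-(\mathbf b_{i_0}+\mathbf b_{\pi(i_0)}),\qquad
-\mathbf b_i=\mathbf b_{\pi(i)}-(\mathbf b_i+\mathbf b_{\pi(i)})
\]
express each $\pm\mathbf b_i$ as a linear combination of $\mathcal A$ plus a nonnegative combination of $\mathcal A'$. Apply them to the vector $u-\epsilon y-u^*=\cO(\epsilon)$, and substitute $\alpha=\|\alpha\|^2\Pi_\alpha y/\langle\alpha,y\rangle$. We obtain
\begin{equation}\label{eq:Lcal}
u=\mathcal Ly,\qquad
\mathcal L=\sum_{\alpha\in\mathcal A}\lambda_\alpha\Pi_\alpha+\sum_{\alpha\in\mathcal A'}\lambda'_\alpha\Pi_\alpha+\epsilon I,
\end{equation}
with $\lambda_\alpha=2/M+\cO(\epsilon)$ and $0\leq\lambda'_\alpha=\cO(\epsilon)$. Put $\bar\lambda=\max_\alpha\lambda_\alpha$. Since $\Lambda>2/M$, we can fix $\epsilon$ so small that all $\lambda_\alpha>0$ and $\bar\lambda+\sum_\alpha\lambda'_\alpha+2\epsilon\leq\Lambda$.

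\emph{Step 4: the network.}
Index the BSs by the group $\mathbb G$ of $d\times d$ signed permutation matrices, so $N=2^dd!$. We have $\sum_{g\in\mathbb G}g=0$. Each reflection $I-2\Pi_\alpha$ with $\alpha\in\mathcal A\cup\mathcal A'$ belongs to $\mathbb G$. Let $\mu$ be the law of the following random $h\in\mathbb G$.
\begin{itemize}
\item With probability $\bar\lambda/\Lambda$, multiply the commuting reflections associated with $\mathcal A$, including each independently with probability $\lambda_\alpha/\bar\lambda$.
\item For each $\alpha\in\mathcal A'$, take $I-2\Pi_\alpha$ with probability $\lambda'_\alpha/\Lambda$.
\item With probability $2\epsilon/\Lambda$, take a uniform element of $\mathbb G$.
\item Otherwise, take $I$.
\end{itemize}
Then $\mu(h)=\mu(h^{-1})$ and $\frac\Lambda2(I-\E h)=\mathcal L$. Define
\[
W_{g,g'}=\Big(1-\frac\Lambda2\Big)\mathbf1\{g=g'\}+\frac\Lambda2\mu(g^{-1}g'),\qquad
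W^t_{g,g'}=W_{gS^{t-d+1},\,g'S^{t-d+1}} .
\]
These matrices are symmetric, doubly stochastic, and periodic in $t$. They satisfy $\epsilon\Pi\preceq I-W^t\preceq\Lambda\Pi$, so (A1) holds with $\rho=\min\{\epsilon,2-\Lambda\}$. By \eqref{eq:Lcal},
\begin{equation}\label{eq:groupfusion}
\sum_{g'}W_{g,g'}(g'y-gy)=-g\mathcal Ly=-gu .
\end{equation}

\emph{Step 5: a reference trajectory.}
Suppose for now that every nonzero discrepancy triggers a transmission. Order the coordinates arbitrarily, and let $y^{[i]}$ agree with $y$ on the first $i$ coordinates and vanish elsewhere. In rounds $t<d$, choose gradient inputs $c_g^t$ so that $\widetilde\psi_g^{t+1}=\eta gy^{[t+1]}$. Each discrepancy has at most one nonzero entry, so $\widehat\psi_g^d=\eta gy$. In round $d$, choose $c_g^d$ so that $\widetilde\psi_g^{d+1}=\eta g(y-D)$. Take $c_g^t=0$ for $t>d$. These inputs do not depend on $\eta$.

We claim that, for $t\geq d$,
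\begin{equation}\label{eq:orbit}
\widehat\psi_g^t=\eta g(\theta S)^{t-d}y,\qquad
\widetilde\psi_g^{t+1}=\eta g(\theta S)^{t-d}(y-D).
\end{equation}
Assume this holds at $t$, and put $O=\eta g(\theta S)^{t-d+1}$. By \eqref{eq:selfsimilar}, the exchange leaves the public copy $Oy$ and the residual $-Oe$. By \eqref{eq:groupfusion}, fusion adds $-Ou$. Hence $\psi_g^{t+1}=O(y-D)$, which proves the claim at $t+1$.

For $t>d$, this trajectory has $\bar\psi^t=0$, and every private model and residual has norm $\Theta(\eta\theta^t)$. At all times, each nonzero discrepancy has norm at least $c'(\|\widehat\psi_g^t\|+\eta)$ for a constant $c'>0$. The threshold in \eqref{eq:trigger} is at most $c(\|\widehat\psi_g^t\|+\eta)$. For $c\leq c'$, the triggers thus fire as supposed.

\emph{Step 6: the instance.}
Fix a $1$-smooth function $f:\R^{d_c}\to[0,1]$ supported in the unit ball, with $\|\nabla f\|\leq1$ and $\nabla f(0)\neq0$. Put $q=1/\ln(1/\eta)\leq1/2$, and give every BS the loss $F=\sqrt q\,f$. The stochastic gradient of BS $g$ is
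\[
q^{-1}\beta_t\nabla F(\psi_g^t)+\chi_tc_g^t ,
\]
where the $\beta_t$ are Bernoulli$(q)$, the $\chi_t$ are uniform signs, and all are independent. It is unbiased, with variance at most $\sigma^2=1+\max_{g,t}\|c_g^t\|^2$.

The reference models stay outside the unit ball after some time $t_1=\cO(\ln(1/\eta))$. Consider the event that $\chi_t=1$ for $t\leq d$ and $\beta_t=0$ for $t\leq t_1$. Its probability $2^{-d-1}(1-q)^{t_1+1}$ is bounded below independently of $\eta$. On this event the recursion follows the reference trajectory forever, and $\|\nabla F(\bar\psi^t)\|^2=q\|\nabla f(0)\|^2$ for $t>d$. Both bounds follow after decreasing $c$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:trigger}}\label{app:trigger}
\emph{Step 1: the loss.}
Fix a smooth $1$-periodic function $\phi:\R\to[0,3]$ with $\phi'=-4$ on $[0,1/2]$. Let $b_1=0.7$ and $b_2=0.8$. Fix smooth even functions $\chi_1,\chi_2:\R\to[0,1]$ with disjoint supports in $\{1/2<|v|<1\}$, such that $\chi_j=1$ near $\pm b_j$. Put
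\[
\Phi(s,v)=\chi_1(v)\phi(s)+\chi_2(v)\phi(s+1/2).
\]
Write $\psi=(w,z)$ and $x=w+\etr$. Both BSs have the loss
\[
F(w,z)=\mu\Big[\frac\tau2w^2+\tau^2x^2\,\Phi\Big(\frac{\ln x}\tau,\frac z{\tau x}\Big)\Big],
\]
where the second term in brackets is zero for $x\leq0$.

For $x>0$, the gradient of that term is $\tau x(\Phi_s+2\tau\Phi-\tau v\Phi_v,\ \Phi_v)$. Each component has the form $\tau x\Upsilon(s,v)$, where $\Upsilon$ is supported in $|v|\leq1$ and its $C^1$ norm is bounded by an absolute constant. The partial derivatives of such a component are $\Upsilon_s+\tau\Upsilon-\tau v\Upsilon_v$ and $\Upsilon_v$, which are also bounded by an absolute constant. The term and its gradient tend to zero uniformly as $x\downarrow0$. Hence $F$ is $C_0\mu$-smooth on $\R^2$ for an absolute constant $C_0\geq100$.

Take $\mu=L/C_0$ and $\gamma=\eta\mu\tau\leq\tau/100$. We have $F\geq0=F(0)$ and
\begin{equation}\label{eq:axis}
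\nabla F(w,0)=(\mu\tau w,0).
\end{equation}
For every $x>0$, there is $j\in\{1,2\}$ with $\Phi_s(\tau^{-1}\ln x,b_j)=-4$. Choose such a $j$ and put $a(x)=b_j\tau x$. For $w\geq0$,
\begin{equation}\label{eq:track}
\nabla F(w,\pm a(x))=(-\vartheta\mu\tau x,0),\qquad \vartheta=4-2\tau\Phi-w/x\in[5/2,4].
\end{equation}

\emph{Step 2: starting the oscillation.}
Use weights with off-diagonal entry $\lambda_t/2$, where $\lambda_t\in[4/5,6/5]$. Then (A1) holds with the stated constants. The two models always have the form $(w,\pm z)$, and the public copies have the form $(\widehat w,\pm\widehat z)$. The BSs therefore transmit at the same times, and fusion replaces $z$ by $z-\lambda_t\widehat z$.

The gradients are exact except in round $t_0$. Nothing moves before that round, and we take $\lambda_t=1$ there. Let $q=\min\{1,\eta^2\sigma_g^2/(16\tau^2\etr^2)\}$. In round $t_0$, add the opposite noises $\pm\varsigma(0,4\tau\etr/\eta)$, where $\varsigma=\pm1$ with probability $q/2$ each and $\varsigma=0$ otherwise. Thus (A3) holds with $\sav=0$.

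Condition on $\varsigma\neq0$. Both BSs transmit in round $t_0$, so $|\widehat z|=4\tau\etr$. Choose $\lambda_{t_0}=1+a(\etr)/(4\tau\etr)\leq6/5$. Fusion gives $|z|=a(\etr)$, with sign opposite to that of $\widehat z$. The next discrepancy exceeds $4\tau\etr\geq\frac54\tau(4\tau\etr+\etr)$, so both BSs transmit in round $t_0+1$.

\emph{Step 3: a two-round cycle.}
Suppose a round starts with $w\geq0$ and $|z|=a(x)$, and both BSs transmit in it. By \eqref{eq:track}, the gradient step leaves $z$ unchanged and replaces $x$ by
\[
x'\in[(1+5\gamma/2)x,\ (1+4\gamma)x].
\]
The public copies become $(w',\pm a(x))$, where $w'=x'-\etr$. Choose $\lambda_t=1$, so that fusion gives $z=0$.

In the next round, \eqref{eq:axis} replaces $w'$ by $w''=(1-\gamma)w'\geq0$. Thus $x''=w''+\etr$ satisfies
\[
(1+\gamma)x\leq(1-\gamma)x'\leq x''\leq(1+4\gamma)x .
\]
The discrepancy has norm at most $\gamma x'+a(x)\leq0.81\,\tau x'$, while the threshold in \eqref{eq:trigger} is at least $\tau x'$. Both BSs remain silent. Choose $\lambda_{t+1}=a(x'')/a(x)$, which lies in $[\frac78,\frac87(1+4\gamma)]\subset[\frac45,\frac65]$. Fusion gives $|z|=a(x'')$, with sign opposite to that of $\widehat z$.

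In the following round, the discrepancy has norm at least $a(x)+a(x'')\geq1.4\,\tau x$. The threshold is at most
\[
\tfrac54\tau\,(x'+a(x))\leq\tfrac54\tau x\,(1+4\gamma+0.8\tau)<1.4\,\tau x .
\]
Both BSs transmit, and the cycle repeats. The weights chosen here do not depend on the sign of $\varsigma$. We use the same weights when $\varsigma=0$, so they form a deterministic sequence.

\emph{Step 4: growth.}
With probability $q$, we have $\bar\psi^t=(w^t,0)$ and
\[
w^t\geq\etr\big((1+\gamma)^{\lfloor(t-t_0)/2\rfloor}-1\big)\geq\etr\big(e^{\gamma(t-t_0)/6}-1\big)
\qquad(t_0+2\leq t<T).
\]
By \eqref{eq:axis}, $\E\|\nabla F(\bar\psi^t)\|^2\geq q\mu^2\tau^2\etr^2(e^{\gamma(t-t_0)/6}-1)^2$. Substituting $q$, $\mu$, and $\gamma$ proves \eqref{eq:ratchet}. \hfill\IEEEQED

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:transition}}\label{app:cor}
If $\eta=c_\eta/\sqrt T$, then \eqref{eq:small} holds for large $T$, with $R=\cO(1)$ and $A=\cO(T^{-1/2})$. For $a\geq1/2$, we have $\Xi=\cO(1)$ and $B=\cO(\log T/T)$, so $\mathcal S=\cO(T^{-1/2})$. For $a\geq3/4$, we have $\Xi^2=\cO(T^{-1/2})$ and $B=\cO(1/T)$, so the right side of \eqref{eq:consensus} is $\cO(1/T)$. This proves Corollary~\ref{cor:rate}(i).

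For part (ii), $\rho/80\leq p\leq\rho/20$. The conditions on the thresholds give $\mathcal S\leq C'(A+L^2\eta^2\Sigma^2)$ with $C'$ absolute. Substitute
\[
\eta=\min\bigg\{\frac{\sqrt\kappa\,p}{8L},\ \Big(\frac{\Delta_F}{L\sav^2T}\Big)^{1/2},\ \Big(\frac{\Delta_F}{L^2\Sigma^2T}\Big)^{1/3}\bigg\},
\]
omitting any entry with a zero denominator, to obtain \eqref{eq:tuned}.

For Corollary~\ref{cor:transition}, $B=\cO(1)$ and $\Xi=\cO(T^{1/2-a})$, which gives the upper bound. For the lower bound, apply Theorem~\ref{thm:trigger} with $t_0=\lceil2T/3\rceil$ and $\tau=\tau_0T^{-a}$. For $t_0\leq t<T$, we have $1\leq\tau_t/\tau\leq\sqrt{3/2}<5/4$. The instance has $M\Lambda=6/5<2$. At $t=T-1$, the right side of \eqref{eq:ratchet} is $\exp(\Omega(T^{1/2-a}))$, and it remains so after division by $T$. \hfill\IEEEQED

\end{document}
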